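# THE PRICE OF MATERIAL SYMMETRY IN THE STIFFEST SPATIAL STRUCTURES UNDER MULTIPLE LOADS

Claude

*Autonomous unpublished manuscript*

The paper concerns minimization of the sum of the compliances of a three-dimensional linearly elastic body under $m$ load cases. The Hooke tensor is chosen at each point from a prescribed cone of materials, which need not be convex. The total cost is bounded, while the moduli are not bounded pointwise. With the trace of the Hooke tensor as the unit cost, we find for each of the eight symmetry classes the largest factor by which imposing the class can increase the infimum of the compliance. This factor does not depend on $m$. It equals $1$ for triclinic, monoclinic and orthotropic materials, $5/4$ for tetragonal, $4/3$ for trigonal and transversely isotropic, $3$ for cubic and $6$ for isotropic materials. For an arbitrary cone, with a positively homogeneous cost bounded below by a positive multiple of the trace, the infimum exceeds that of the convexified problem by a factor of at most $\min(m,3)$. The factor $2$ for two loads cannot be improved. The upper bounds are approached by finite-rank laminates of unrestricted contrast.

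*Keywords:* free material design, multiple loads, symmetry classes, orthotropy, laminates.

## 1. Introduction

This paper studies the stiffest spatial structure which carries several loads, applied one at a time, when its material must belong to a prescribed class. The elastic moduli and the directions of anisotropy are design variables. The isoperimetric condition bounds the integral of a unit cost.

If all Hooke tensors are admitted and the unit cost is the trace, one obtains the free material design (FMD) of [Bendsøe et al. 1994; 1995]. For $m$ loads $f_1,\dots,f_m$ the design variables can be eliminated; see [Czarnecki and Lewiński 2014] and [Lewiński 2021]. There remains the convex problem

$$Z=\inf\Big\{\int_\Omega\|(\sigma_1,\dots,\sigma_m)\|_*\,dx\ \Big|\ \sigma_i\in\Sigma(f_i)\Big\}.\tag{P$_m$}$$

Here $\Sigma(f)$ is the set of stress fields in equilibrium with $f$, and $\|\cdot\|_*$ is the sum of the singular values of the $6\times m$ matrix formed by the stresses. For one load the optimal tensor has rank one and is therefore orthotropic. For several loads it has, in general, no symmetry.

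Isotropy was imposed in [Czarnecki 2015] and cubic symmetry in [Czubacki and Lewiński 2015]. The latter paper reduces the one-load cubic problem to a convex problem with an explicit locking locus. It points to the eight symmetry classes as the natural range of the method and leaves multiple loads open. A rigorous one-load theory for closed convex cones of materials is given in [Bołbotowski and Lewiński 2022]. As noted there, classes with distinguished directions, such as the orthotropic and the cubic ones, are not convex. For such classes, optimizing the material pointwise for given stresses leads in general to a nonconvex integrand, and fine mixtures of materials must be taken into account.

We consider the following problem:

> *For a given class of materials, find the largest factor by which the least compliance attainable in this class can exceed that of the FMD, over all domains, supports and finite systems of loads. Find also how large an error is made when the class is replaced by its convex hull.*

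Throughout, the body is three-dimensional, a class contains all positive multiples of its members, the unit cost is positively homogeneous, and the moduli have no pointwise bound.

We shall show that the first factor equals the squared radius of the smallest ball containing the one-load locking locus. Thus *no system of loads is less favorable to a class than a single uniform load*. We compute this factor for the eight symmetry classes with the trace cost. For orthotropy it equals one, so that (P$_m$) gives the exact infimum of the orthotropic problem for every $m$.

For the second question we prove that *convexification changes the infimum by a factor of at most three*, however anisotropic the materials and however numerous the loads. For two loads the best universal factor is exactly two. No universal factor exists in the plane.

The proofs decompose a system of stresses into a part with proportional stresses and parts which can be carried by thin sheets. The cost of a sheet is controlled by the automatic convexity theorem of Kirchheim and Kristensen [2016]. The one-load case is a short consequence of that theorem and serves here as a lemma. Our subject is $m\ge2$.

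The idea of assembling a Hooke tensor from materials of rank one is due to Milton and Cherkaev [1995], who were concerned with attainability rather than cost. Sheets also govern the vanishing volume limit for one fixed material; see [Andreakis et al. 2026]. Tyburec et al. [2026] restrict the FMD by two-phase energy bounds and treat multiple loads numerically. We know of no earlier sharp comparison of the eight classes under multiple loads, and of no bound on the convexification error that is independent of the class.

We use the following notation. The space of symmetric $3\times3$ tensors is $\mathbb E$, with the scalar product $\tau\cdot\varepsilon=\tau_{ij}\varepsilon_{ij}$. Its unit tensor is $I$, the identity operator on it is $\mathrm{Id}$, and $a\odot k=\frac12(a\otimes k+k\otimes a)$. A Hooke tensor is a symmetric positive definite operator on $\mathbb E$.

For a linear map, $|\cdot|$ is the Hilbert–Schmidt norm, while $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ are the sum and the largest of the singular values. The last two norms are mutually dual. A system of stresses $y=(\sigma_1,\dots,\sigma_m)$ is regarded as a linear map $\mathbb R^m\to\mathbb E$, and these maps form the space $X_m$. Thus

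$$\sum_i\sigma_i\cdot A^{-1}\sigma_i=|A^{-1/2}y|^2 .$$

For $\tau\in\mathbb E$ and $w\in\mathbb R^m$ we write $\tau\otimes w=(w_1\tau,\dots,w_m\tau)$.

## 2. Optimum design problem

Let $\Omega\subset\mathbb R^3$ be a bounded connected Lipschitz domain. The support $\Gamma\subset\partial\Omega$ is either of positive area or empty. The space $V(\Omega)$ consists of the fields $v\in H^1(\Omega;\mathbb R^3)$ vanishing on $\Gamma$, and $\varepsilon(v)$ is the symmetric gradient. A load is a continuous linear form $f$ on $V(\Omega)$, which vanishes on rigid motions if $\Gamma=\emptyset$. We put

$$\Sigma(f)=\Big\{\sigma\in L^2(\Omega;\mathbb E)\ \Big|\ \int_\Omega\sigma\cdot\varepsilon(v)\,dx=f(v)\ \text{ for all }v\in V(\Omega)\Big\}.$$

If $\Gamma=\emptyset$ and $\tau\in\mathbb E$, the *uniform load* $f_\tau$ is the boundary traction $\tau\nu$, where $\nu$ is the outer normal. Testing with linear fields $v$ shows that every $\sigma\in\Sigma(f_\tau)$ has the mean value $\tau$.

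A *class of materials* is a nonempty set $\mathcal K$ of Hooke tensors, closed under multiplication by positive numbers, together with a unit cost $c:\mathcal K\to(0,\infty)$. We require, for some $c_0>0$,

$$c(tA)=t\,c(A)\quad(t>0),\qquad c(A)\ge c_0\operatorname{tr}A .\tag{2-1}$$

Neither convexity nor invariance under rotations is assumed. A *$\mathcal K$-design* is a measurable field $A:\Omega\to\mathcal K$ with finitely many values. Its compliance is

$$Y(A,f)=\min_{\sigma\in\Sigma(f)}\int_\Omega\sigma\cdot A^{-1}\sigma\,dx .$$

For given loads $f_1,\dots,f_m$ and $\Lambda>0$ the optimum design problem reads

$$J(\mathcal K)=\inf\Big\{\sum_{i=1}^mY(A,f_i)\ \Big|\ A\text{ is a }\mathcal K\text{-design},\ \int_\Omega c(A)\,dx\le\Lambda\Big\}.\tag{2-2}$$

Weighted sums are included by scaling the loads.

We compare $\mathcal K$ with two other classes. The *free class* $\mathcal F$ consists of all Hooke tensors, with the trace as the cost. The *convexified class* $\hat{\mathcal K}$ consists of the finite sums of members of $\mathcal K$, with the cost

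$$\hat c(C)=\inf\Big\{\sum_jc(A_j)\ \Big|\ C=\sum_jA_j,\ A_j\in\mathcal K\Big\}.$$

The *locking locus* and the *price* of $\mathcal K$ are

$$\mathcal B(\mathcal K)=\{\varepsilon\in\mathbb E\mid\varepsilon\cdot A\varepsilon\le c(A)\text{ for all }A\in\mathcal K\},\qquad p(\mathcal K)=\max_{\varepsilon\in\mathcal B(\mathcal K)}|\varepsilon|^2 .\tag{2-3}$$

The locking locus is a compact, convex, symmetric neighborhood of the origin.

**Theorem 1.** *For every class $\mathcal K$, every $m\ge1$ and all data of the problem* (2-2),

$$J(\mathcal K)\le p(\mathcal K)\,J(\mathcal F).\tag{2-4}$$

*Equality holds if $\Gamma=\emptyset$ and $f_1=\dots=f_m=f_\tau$, where $\tau$ is a point of $\mathcal B(\mathcal K)$ farthest from the origin.*

Up to conjugation, a Hooke tensor has one of eight symmetry groups $G\subset SO(3)$; see [Forte and Vianello 1996]. Let $\mathcal K_G$ be the class of Hooke tensors invariant under some conjugate of $G$, with the trace as the cost. The axes of symmetry may thus vary from point to point.

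**Theorem 2.** *For every $m\ge1$ and all data of the problem* (2-2),

$$\frac{Z^2}{\Lambda}\le J(\mathcal K_G)\le p_G\,\frac{Z^2}{\Lambda},\tag{2-5}$$

*where $Z$ is the value of* (P$_m$) *and $p_G$ is given below. For no $m$ can any of these constants be decreased.*

| class | $G$ | $p_G$ |
|---|---|---|
| triclinic, monoclinic, orthotropic | $\{1\},\ \mathbb Z_2,\ \mathbb D_2$ | $1$ |
| tetragonal | $\mathbb D_4$ | $5/4$ |
| trigonal, transversely isotropic | $\mathbb D_3,\ O(2)$ | $4/3$ |
| cubic | $\mathbb O$ | $3$ |
| isotropic | $SO(3)$ | $6$ |

**Theorem 3.** *For every class $\mathcal K$, every $m\ge1$ and all data of the problem* (2-2),

$$J(\hat{\mathcal K})\le J(\mathcal K)\le\min(m,3)\,J(\hat{\mathcal K}).\tag{2-6}$$

**Remark 1.** For $\mathcal K_G$, and in particular for $\mathcal F$, the infimum (2-2) does not change if all integrable positive semidefinite fields $A$ of the given symmetry are admitted. Indeed, keep the stresses fixed and add $\delta\,\mathrm{Id}$ to $A$. Replace the result by $\mathrm{Id}$ where its trace exceeds $M$, and approximate uniformly by a field taking finitely many of its values. Letting $M\to\infty$ and then $\delta\to0$, one recovers the original cost and at most the original energy. A constant factor tending to one restores the isoperimetric condition.

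## 3. Elimination of design variables

Let us fix a class $\mathcal K$. For $k\ne0$ let

$$\mathcal P_k=\{\tau\in\mathbb E\mid\tau k=0\}$$

be the three-dimensional space of plane stresses with the normal $k$. The laminate of the Hooke tensors $H_1,H_2$, with this normal and with positive volume fractions $\theta_1+\theta_2=1$, has the effective tensor $H$ given by

$$\tau\cdot H^{-1}\tau=\min\Big\{\sum_{j=1}^2\theta_j\,\tau_j\cdot H_j^{-1}\tau_j\ \Big|\ \theta_1\tau_1+\theta_2\tau_2=\tau,\ \tau_1-\tau_2\in\mathcal P_k\Big\}.\tag{3-1}$$

It satisfies the bounds of Reuss and Voigt:

$$H^{-1}\le\theta_1H_1^{-1}+\theta_2H_2^{-1},\qquad H\le\theta_1H_1+\theta_2H_2 .\tag{3-2}$$

If the constituents have the costs $s_1,s_2$, the laminate is assigned the cost $\theta_1s_1+\theta_2s_2$. Let $\mathcal L$ be the set of pairs $(H,s)$ obtained from the pairs $(A,c(A))$, $A\in\mathcal K$, by finitely many laminations. This set is closed under multiplication by positive numbers.

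We use the following standard facts on uniformly bounded and uniformly positive fields of Hooke tensors; see [Francfort and Murat 1986] and [Allaire 2002, Chapter 1]. H-convergence is metrizable and local. It is implied by convergence almost everywhere, and it implies convergence of the compliance for every load. Fine layers of $H_1$ and $H_2$ H-converge to the tensor (3-1).

**Lemma 1.** *Let $(H,s):\Omega\to\mathcal L$ be measurable with finitely many values. Then there are $\mathcal K$-designs $A_n$ such that $\int_\Omega c(A_n)\,dx=\int_\Omega s\,dx$ and $Y(A_n,f)\to Y(H,f)$ for every load $f$.*

*Proof.* Only finitely many members of $\mathcal K$ are involved, so (3-2) provides uniform bounds. Approximate the level sets of $(H,s)$ by finite unions of cubes intersected with $\Omega$. On each of them replace the laminate by fine layers of its two constituents. This approximates $H$ in the sense of H-convergence, and approximates the total cost, by fields with a smaller depth of lamination. Induction on the depth and a diagonal argument give $\mathcal K$-designs with both properties. Multiplication by constants tending to one makes the cost exact. ∎

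The design variables are eliminated by introducing the function

$$g_m(y)=\inf_{(H,s)\in\mathcal L}\sqrt s\,|H^{-1/2}y|,\qquad y\in X_m .\tag{3-3}$$

By homogeneity, $s$ may be fixed at any positive value in this infimum. The function $g_m$ is finite, nonnegative and upper semicontinuous. Moreover,

$$g_m(\lambda y)=|\lambda|\,g_m(y),\qquad g_m(\tau\otimes w)=|w|\,g_1(\tau).\tag{3-4}$$

**Lemma 2.** *Let $\mathcal K'$ be a second class, with the cost $c'$, and let $\gamma>0$. If*

$$g_m(y)^2\le\gamma\,c'(C)\,|C^{-1/2}y|^2\quad\text{for all }C\in\mathcal K',\ y\in X_m,\tag{3-5}$$

*then $J(\mathcal K)\le\gamma J(\mathcal K')$ in every problem with $m$ loads.*

*Proof.* Fix $\delta>0$ and $C\in\mathcal K'$. For each $y\neq0$ there is a pair $(H,c'(C))\in\mathcal L$ such that

$$|H^{-1/2}y|^2<(\gamma+\delta)|C^{-1/2}y|^2 .$$

This condition is open and homogeneous in $y$. By compactness of the unit sphere, finitely many tensors $H$ suffice for all $y\ne0$.

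Now let $C(x)$ be an admissible $\mathcal K'$-design and $y(x)$ its system of stresses. At each point choose the first suitable tensor $H(x)$ from the finite list belonging to $C(x)$, any tensor being suitable where $y(x)=0$. The field $H$ is measurable and has finitely many values. It has the same cost as $C$, and $\sum_iY(H,f_i)\le(\gamma+\delta)\sum_iY(C,f_i)$. It remains to apply Lemma 1. ∎

A system $z\in X_m$ will be called *plane* if its range lies in one of the spaces $\mathcal P_k$. The plane systems form a cone $D_m$, which spans $X_m$ because it contains all systems $(n\otimes n)\otimes w$. The cone $D_1$ consists of the singular tensors.

We need the following result of [Kirchheim and Kristensen 2016, Theorem 1.1].

> *Let $D$ span a finite-dimensional space $X$ and be closed under multiplication by real numbers. Let $g:X\to\mathbb R$ be positively 1-homogeneous and convex on every line with direction in $D$. Then for each $z\in D$ there is a linear function $\ell\le g$ with $\ell(z)=g(z)$.*

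Such a function $\ell$ is said to *support* $g$ at $z$.

**Lemma 3.** (a) *The function $g_m$ is convex on every line with direction in $D_m$.*

(b) *If $y\in X_m$ and $z\in D_m$, then $g_m(y+z)\le g_m(y)+g_m(z)$.*

(c) *If $g_m$ has a supporting linear function at $z$, in particular if $z\in D_m$, then*

$$g_m(z)^2\le\hat c(C)\,|C^{-1/2}z|^2\quad\text{for all }C\in\hat{\mathcal K}.\tag{3-6}$$

*Proof.* (a) Let $y=\theta_1y_1+\theta_2y_2$, where the range of $y_1-y_2$ lies in $\mathcal P_k$. For any numbers $s_j>g_m(y_j)$ there are pairs $(H_j,s_j)\in\mathcal L$ with $|H_j^{-1/2}y_j|^2\le s_j$. Their laminate $H$ with the normal $k$ has the cost $s=\theta_1s_1+\theta_2s_2$. Applying (3-1) to each of the $m$ stresses gives $|H^{-1/2}y|^2\le s$. Hence $g_m(y)\le s$.

(b) For $0<\theta<1$ we have $y+z=(1-\theta)y+\theta(y+z/\theta)$. By (a),

$$g_m(y+z)\le(1-\theta)g_m(y)+g_m(\theta y+z).$$

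Let $\theta\to0$ and use upper semicontinuity. In mechanical terms, the stresses $z$ are carried by stiff sheets of vanishing volume fraction.

(c) For $z\in D_m$ a supporting function $\ell$ exists by (a) and the theorem just quoted. Let $C=\sum_jA_j$ with $A_j\in\mathcal K$, and put $z_j=A_jC^{-1}z$. Then $\sum_jz_j=z$ and $\sum_j|A_j^{-1/2}z_j|^2=|C^{-1/2}z|^2$. Therefore

$$g_m(z)=\sum_j\ell(z_j)\le\sum_j\sqrt{c(A_j)}\,|A_j^{-1/2}z_j|\le\Big(\sum_jc(A_j)\Big)^{1/2}|C^{-1/2}z| .$$

Minimization over the decompositions of $C$ gives (3-6). ∎

The dimension of the body enters through an elementary fact, familiar from the theory of compatible strains; cf. [Bhattacharya et al. 1994].

**Lemma 4.** *Every two-dimensional subspace of $\mathbb E$ contains a nonzero tensor of the form $a\odot k$. Such a tensor is singular.*

*Proof.* The middle eigenvalue is an odd continuous function, so it vanishes somewhere on the unit circle of the subspace. The corresponding tensor has the form

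$$\alpha^2n\otimes n-\beta^2n'\otimes n'=(\alpha n+\beta n')\odot(\alpha n-\beta n'),$$

and its rank is at most two. ∎

**Lemma 5.** *The function $g_1$ is convex. For all $\tau\in\mathbb E$ and $C\in\hat{\mathcal K}$,*

$$g_1(\tau)^2\le\hat c(C)\,|C^{-1/2}\tau|^2,\qquad g_1(\tau)^2\le p(\mathcal K)\,|\tau|^2 .\tag{3-7}$$

*Proof.* We show that $g_1(\sigma+\tau)\le g_1(\sigma)+g_1(\tau)$. For linearly dependent $\sigma,\tau$ this follows from (3-4). Otherwise, by Lemma 4, a nontrivial combination $\alpha\sigma+\beta\tau$ is singular.

If $\alpha\beta<0$, then $g_1$ is convex on the segment joining $|\alpha|\sigma$ and $|\beta|\tau$. This segment contains a positive multiple of $\sigma+\tau$, and homogeneity gives the inequality.

If $\alpha\beta\ge0$, we may assume, after scaling and possibly exchanging $\sigma$ and $\tau$, that $z=\sigma+\beta\tau$ is singular with $0\le\beta\le1$. A supporting function at $z$ gives $g_1(z)\le g_1(\sigma)+\beta g_1(\tau)$. Lemma 3(b) gives $g_1(\sigma+\tau)\le g_1(z)+(1-\beta)g_1(\tau)$. The inequality follows.

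Thus $g_1$ is convex, and at each $\tau$ it has a supporting function $\sigma\mapsto\sigma\cdot\varepsilon$. Lemma 3(c) yields the first estimate in (3-7). For $A\in\mathcal K$ we have

$$\varepsilon\cdot A\varepsilon\le g_1(A\varepsilon)\le\big(c(A)\,\varepsilon\cdot A\varepsilon\big)^{1/2}.$$

Hence $\varepsilon\in\mathcal B(\mathcal K)$, and $g_1(\tau)=\tau\cdot\varepsilon\le\sqrt{p(\mathcal K)}\,|\tau|$. ∎

## 4. Comparison with the free material design

The norm $\|y\|_*$ is the least value of $\sum_j|\tau_j||w_j|$ over the decompositions $y=\sum_j\tau_j\otimes w_j$. Optimal decompositions are far from unique. We now use this freedom to make all the tensors $\tau_j$ but one singular.

**Lemma 6.** *Let $R$ be an invertible operator on $\mathbb E$ such that $g_1(\tau)\le|R\tau|$ for all $\tau$. Then*

$$g_m(y)\le\|Ry\|_*\quad\text{for all }m\text{ and all }y\in X_m .\tag{4-1}$$

*Proof.* Take a polar decomposition $Ry=UQ$. Here $Q$ is a symmetric positive semidefinite operator on $\mathbb R^m$ with $\operatorname{tr}Q=\|Ry\|_*$, and $\|U\|_{\rm op}\le1$. Put $F=R^{-1}UQ^{1/2}$, so that $y=FQ^{1/2}$.

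The function $w\mapsto\det(Fw)$ is odd. It therefore has a zero on the unit sphere of every subspace of $\mathbb R^m$ of dimension at least two. Choosing the vectors one after another, we obtain an orthonormal basis $w_1,\dots,w_m$ such that $\tau_j=Fw_j$ is singular for $j<m$. With $q_j=Q^{1/2}w_j$ we have

$$y=\sum_{j=1}^m\tau_j\otimes q_j,\qquad|R\tau_j|=|Uq_j|\le|q_j| .\tag{4-2}$$

The first $m-1$ terms are plane. Lemma 3(b) and (3-4) give

$$g_m(y)\le\sum_j|q_j|\,g_1(\tau_j)\le\sum_j|q_j|^2=\operatorname{tr}Q .\qquad∎$$

*Proof of Theorem 1.* Write $p=p(\mathcal K)$. For every Hooke tensor $C$, the inequality $\|ST\|_*\le|S||T|$ gives

$$\|y\|_*^2\le\operatorname{tr}C\;|C^{-1/2}y|^2 .\tag{4-3}$$

By (3-7), Lemma 6 applies with $R=\sqrt p\,\mathrm{Id}$. Together with (4-3) this proves (3-5) for $\mathcal K'=\mathcal F$ and $\gamma=p$. Lemma 2 yields (2-4).

Now let $\Gamma=\emptyset$, $\tau\in\mathcal B(\mathcal K)$ and $|\tau|^2=p$. If $A$ is an admissible $\mathcal K$-design and $\sigma$ is its stress under $f_\tau$, then

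$$|\Omega|\,p=\int_\Omega\sigma\cdot\tau\,dx\le Y(A,f_\tau)^{1/2}\Big(\int_\Omega\tau\cdot A\tau\,dx\Big)^{1/2}\le\big(\Lambda\,Y(A,f_\tau)\big)^{1/2}.$$

Thus $J(\mathcal K)\ge m|\Omega|^2p^2/\Lambda$. Constant free designs proportional to $\tau\otimes\tau+\delta\,\mathrm{Id}$, with $\delta\to0$, give $J(\mathcal F)\le m|\Omega|^2p/\Lambda$. Equality in (2-4) follows. ∎

*Proof of Theorem 2.* Let us recall why $J(\mathcal F)=Z^2/\Lambda$. The lower bound follows by integrating the square root of (4-3) and using the Cauchy–Schwarz inequality. For the upper bound take $C=(yy^T)^{1/2}+\delta\,\mathrm{Id}$. Then $\operatorname{tr}C=\|y\|_*+6\delta$ and $|C^{-1/2}y|^2\le\|y\|_*$, and it suffices to rescale $C$ and use Remark 1.

Since $\mathcal K_G\subset\mathcal F$, it remains by Theorem 1 to compute $p(\mathcal K_G)$.

An invariant Hooke tensor is a positive combination of orthogonal projections $P_V$ onto irreducible subspaces $V\subset\mathbb E$. Conversely, each $P_V+\delta\,\mathrm{Id}$ is invariant. Hence $\varepsilon\in\mathcal B(\mathcal K_G)$ if and only if

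$$|P_V\varepsilon|^2\le\dim V\tag{4-4}$$

for every irreducible subspace $V$ of every conjugate of $G$.

Put $t=\operatorname{tr}\varepsilon/\sqrt3$ and let $d$ be the deviator of $\varepsilon$, with eigenvalues $d_1\ge d_2\ge d_3$. Let $r=\max_i|d_i|$. Then $|\varepsilon|^2=t^2+|d|^2$ and $|d|^2\le2r^2$, with equality if $d_2=0$. A tensor with eigenvalues $(\lambda,0,-\lambda)$ will be called a pure shear.

For a unit vector $n$, the projection of $\varepsilon$ onto $V_n=\operatorname{span}(I,n\otimes n)$ has the squared norm $t^2+\frac32(n\cdot dn)^2$. The conditions (4-4) for all lines in all the spaces $V_n$ therefore amount to

$$t^2+\tfrac32r^2\le1 .\tag{4-5}$$

*Case 1: triclinic, monoclinic and orthotropic symmetry.* The line through $\varepsilon\ne0$ is invariant under the half-turns about its principal axes. The locking locus is the unit ball, and $p_G=1$.

*Case 2: trigonal symmetry and transverse isotropy.* If $n$ is the main axis, the space of fixed tensors is $V_n$. The other irreducible subspaces are orthogonal to it, so they consist of deviators. They have dimension at least two, because the rotation by $2\pi/3$ has no real eigenvalue on $V_n^\perp$. For them (4-4) follows from (4-5), since $|d|^2\le2r^2\le\frac43$.

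The locking locus is thus given by (4-5). On it

$$|\varepsilon|^2\le t^2+2r^2\le\tfrac43,$$

with equality for a suitable pure shear.

*Case 3: tetragonal symmetry.* Let $n$ be the fourfold axis and $e_1,e_2$ two orthogonal twofold axes. Apart from the lines in $V_n$, the irreducible subspaces are

$$\mathbb R(e_1\otimes e_1-e_2\otimes e_2),\qquad\mathbb R\,e_1\odot e_2,\qquad\operatorname{span}(e_1\odot n,\,e_2\odot n).$$

All their elements are pure shears, and every pure shear occurs in a line of the first kind. The largest scalar product of $\varepsilon$ with a unit pure shear is $(d_1-d_3)/\sqrt2$. The locking locus is therefore given by (4-5) together with

$$(d_1-d_3)^2\le2 .\tag{4-6}$$

Changing the sign of $\varepsilon$ if necessary, assume $d_2\le0$. Then $r=d_1$ and $d_2-d_3\le\frac12(d_1-d_3)$. Consequently

$$|\varepsilon|^2=t^2+\tfrac32d_1^2+\tfrac12(d_2-d_3)^2\le1+\tfrac18(d_1-d_3)^2\le\tfrac54 .$$

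Equality holds for $t=\frac12$ and $d=\operatorname{diag}(1,0,-1)/\sqrt2$.

*Case 4: cubic symmetry.* The irreducible subspaces are $\mathbb RI$, the two-dimensional space of deviators diagonal in the cubic frame, and the three-dimensional space of off-diagonal tensors. Choosing the principal frame of $\varepsilon$, we see that (4-4) is equivalent to $t^2\le1$, $|d|^2\le2$. This is the locus (4-8) of [Czubacki and Lewiński 2015], and $p_G=3$.

*Case 5: isotropy.* The conditions (4-4) read $t^2\le1$, $|d|^2\le5$; cf. [Czarnecki 2015]. Hence $p_G=6$. ∎

## 5. Comparison with the convexified problem

Lemma 6 uses one family of sheets for each singular stress. A family of sheets can, however, carry a three-dimensional space of stresses. To exploit this we need an estimate valid for an arbitrary scalar product on $\mathbb E$. Its proof combines Lemma 4 with the flag argument of Hersch and Zwahlen [1962].

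**Lemma 7.** *Let $R$ be an invertible operator on $\mathbb E$, and let $\Pi_k$ be the orthogonal projection onto $W_k=R\mathcal P_k$. For every $\xi\in X_m$ there are normals $k,k'$ such that*

$$|\xi|^2\le\|\xi\|_{\rm op}^2+|\Pi_k\xi|^2+|\Pi_{k'}\xi|^2 .\tag{5-1}$$

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_6\ge0$ be the eigenvalues of $T=\xi\xi^T$. Let $E_j$ be the span of the first $j$ vectors of a corresponding orthonormal eigenbasis. Then $u\cdot Tu\ge\lambda_j$ for every unit vector $u\in E_j$. Also $\|\xi\|_{\rm op}^2=\lambda_1$, and $|\Pi_k\xi|^2$ is the sum of the numbers $u\cdot Tu$ over any orthonormal basis of $W_k$.

By Lemma 4 the plane $R^{-1}E_2$ contains a nonzero singular tensor. If $k$ lies in its kernel, then $W_k\cap E_2$ contains a unit vector $u_1$. Since $\dim(W_k\cap E_5)\ge2$, this last intersection contains a unit vector $u_2\perp u_1$. Hence

$$|\Pi_k\xi|^2\ge\lambda_2+\lambda_5 .\tag{5-2}$$

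Next we apply Lemma 4 to the orthogonal complement of $R^{-1}E_4$. It contains a tensor $a\odot k'\ne0$. The four-dimensional space $R^{-1}E_4$ and the three-dimensional space $\mathcal P_{k'}$ both lie in the five-dimensional space $(a\odot k')^\perp$. Therefore $\dim(W_{k'}\cap E_4)\ge2$. This intersection contains a unit vector of $E_3$ and a second unit vector orthogonal to it. Hence

$$|\Pi_{k'}\xi|^2\ge\lambda_3+\lambda_4+\lambda_6 ,\tag{5-3}$$

where the last term comes from the third basis vector of $W_{k'}$. Adding $\lambda_1$, (5-2) and (5-3) gives (5-1). ∎

*Proof of Theorem 3.* The first inequality in (2-6) holds because $\mathcal K\subset\hat{\mathcal K}$ and $\hat c\le c$ on $\mathcal K$.

Fix $C\in\hat{\mathcal K}$ and put $R=\hat c(C)^{1/2}C^{-1/2}$. By (3-7), Lemma 6 and Lemma 3(c),

$$g_m(y)\le\|Ry\|_*\quad(y\in X_m),\qquad g_m(z)\le|Rz|\quad(z\in D_m).\tag{5-4}$$

The first estimate gives $g_m(y)\le\sqrt m\,|Ry|$.

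To replace $m$ by $3$, consider the compact set

$$\mathcal S=\{x\in X_m\mid\|x\|_*\le1\}\ \cup\ \{x\in RD_m\mid|x|\le1\}.$$

By Lemma 7 its support function satisfies

$$\max_{x\in\mathcal S}\xi\cdot x=\max\Big(\|\xi\|_{\rm op},\ \max_{|k|=1}|\Pi_k\xi|\Big)\ge\frac{|\xi|}{\sqrt3}.$$

The convex hull of $\mathcal S$ therefore contains the ball of radius $1/\sqrt3$. It follows that every $y\in X_m$ has a finite decomposition

$$y=y_0+\sum_jz_j,\qquad z_j\in D_m,\qquad\|Ry_0\|_*+\sum_j|Rz_j|\le\sqrt3\,|Ry| .$$

Lemma 3(b) and (5-4) now give $g_m(y)\le\sqrt3\,|Ry|$. Thus (3-5) holds for $\mathcal K'=\hat{\mathcal K}$ with $\gamma=\min(m,3)$, and Lemma 2 completes the proof. ∎

The constants $p(\mathcal K)$ and $3$ do not depend on $m$. This allows the laminates to be chosen without knowing the loads.

**Theorem 4.** *Let $\mathcal K$ be a class and $\delta>0$. Let $(\mathcal K',c',\gamma)$ stand either for $(\mathcal F,\operatorname{tr},p(\mathcal K))$ or for $(\hat{\mathcal K},\hat c,3)$. For every $C\in\mathcal K'$ there is a finite-rank laminate of members of $\mathcal K$, of cost $c'(C)$, whose effective tensor satisfies*

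$$H\ge\frac{C}{\gamma+\delta}.\tag{5-5}$$

*Consequently, for every $\mathcal K'$-design $C$ there are $\mathcal K$-designs $A_n$ of the same total cost such that $\lim_nY(A_n,f)\le(\gamma+\delta)\,Y(C,f)$ for all loads $f$.*

*Proof.* We pass from sums of energies to tensors by separation, as in [Francfort and Milton 1994]. Put $s=c'(C)$. Let $\mathcal M$ be the set of symmetric operators $S$ such that $S\ge H^{-1}$ for some $(H,s)\in\mathcal L$. By the first inequality in (3-2), $\mathcal M$ is convex.

Suppose that $\gamma C^{-1}$ is not in its closure. Then there is a symmetric operator $W$ with

$$\gamma\operatorname{tr}(WC^{-1})<\inf_{S\in\mathcal M}\operatorname{tr}(WS).$$

Since $\mathcal M$ is stable under addition of positive semidefinite operators, $W\ge0$. Write $W=yy^T$ with $y\in X_6$. The inequality becomes $\gamma|C^{-1/2}y|^2<g_6(y)^2/s$. This contradicts (3-5), which has been proved in both cases.

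Hence some $S\in\mathcal M$ satisfies $S\le(\gamma+\delta)C^{-1}$, which gives (5-5). The last assertion follows by applying (5-5) to each value of the design and using Lemma 1. ∎

**Remark 2.** Let the cost be the trace. Then $p(\mathcal K)=1$ means that $\sup_{A\in\mathcal K}\varepsilon\cdot A\varepsilon/\operatorname{tr}A=1$ for each unit tensor $\varepsilon$. Thus a class is as good as the free class in all problems (2-2) if and only if its closure contains every tensor $\varepsilon\otimes\varepsilon$.

In this case (5-5) and the Voigt bound $\operatorname{tr}H\le\operatorname{tr}C$ show that $H\to C$ as $\delta\to0$. In particular, every Hooke tensor is a limit of laminates of orthotropic materials whose mean trace equals its own.

## 6. The question of exactness of the convexified problem

By Theorem 2, convexification does not change the infimum for the triclinic, monoclinic and orthotropic classes. The isotropic class is itself convex. We now show that in general two loads suffice to produce a gap.

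**Theorem 5.** *Let $m=2$, $\Gamma=\emptyset$ and $|\Omega|=1$, and let the cost be the trace.*

(a) *For each $\delta>0$ there are two uniform loads and a class $\mathcal K$, consisting of the positive multiples of two Hooke tensors, such that $J(\mathcal K)>(2-\delta)J(\hat{\mathcal K})$.*

(b) *For the tetragonal, trigonal and transversely isotropic classes there are two uniform loads such that $J(\mathcal K_G)>J(\hat{\mathcal K}_G)$.*

Both parts rest on a rigidity argument of the kind used in [Müller 1992].

**Lemma 8.** *Let $\tau,\omega\in\mathbb E$, where $\tau$ is invertible and $\tau^{-1}\omega$ is skew; $\omega=0$ is allowed. Let $\Gamma=\emptyset$ and*

$$u_n\tau+w_n\omega+r_n\in\Sigma(0),$$

*where the scalar fields $u_n,w_n$ and the tensor fields $r_n$ are square integrable. If $r_n\to0$ in $L^1(\Omega)$, then $u_n\to0$ in measure.*

*Proof.* Extend all the fields by zero. Then $\tau\nabla u_n+\omega\nabla w_n+\operatorname{div}r_n=0$ in $\mathbb R^3$. Multiply by $\tau^{-1}$ and take the divergence. The term with $w_n$ vanishes by skew-symmetry, and

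$$\Delta u_n=-\operatorname{div}(\tau^{-1}\operatorname{div}r_n).$$

Thus $u_n$ is a fixed linear combination of second-order Riesz transforms of the components of $r_n$. These operators are of weak type $(1,1)$; see [Stein 1970, Chapters II and III]. Hence $|\{|u_n|>\lambda\}|\le\mathrm{const}\cdot\|r_n\|_{L^1}/\lambda$ for each $\lambda>0$. ∎

*Proof of Theorem 5(a).* Put

$$\tau_0=\operatorname{diag}(1,1,-1),\qquad\tau_1=e_1\otimes e_3+e_3\otimes e_1 .$$

These tensors are orthogonal, and $\tau_0^{-1}\tau_1$ is skew. For $\eta>0$ let $\mathcal K_\eta$ consist of the positive multiples of

$$A_\pm=(\tau_0\pm\tau_1)\otimes(\tau_0\pm\tau_1)+\eta^2\,\mathrm{Id}.$$

The two tensors have equal traces. Scaling the cost does not affect the ratio of the infima, so we take $c(tA_\pm)=t$ and $\Lambda=1$. The loads are $f_{\tau_0}$ and $f_{\tau_1}$. The constant design

$$\tfrac12(A_++A_-)=\tau_0\otimes\tau_0+\tau_1\otimes\tau_1+\eta^2\,\mathrm{Id}$$

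shows that $J(\hat{\mathcal K}_\eta)\le2$. We claim that $\liminf_{\eta\to0}J(\mathcal K_\eta)\ge4$.

Take a sequence $\eta\to0$ and admissible designs $A=t(x)A_{s(x)}$, $s(x)=\pm1$, whose sums of compliances $Y$ stay bounded. Let $\sigma_0,\sigma_1$ be their stresses. Splitting $\sigma_j=A(A^{-1}\sigma_j)$ according to the two terms of $A$, we get

$$\sigma_j=a_j(\tau_0+s\tau_1)+r_j,\qquad\sigma_j\cdot A^{-1}\sigma_j=\frac{a_j^2+\eta^{-2}|r_j|^2}{t}.\tag{6-1}$$

Since $\int_\Omega t\,dx\le1$, we have $\|r_j\|_{L^1}\le\eta\sqrt Y\to0$. Lemma 8, applied to $\sigma_j-\tau_j$ with $(\tau,\omega)=(\tau_0,\tau_1)$, shows that $a_0\to1$ and $a_1\to0$ in measure. On the other hand, $\sigma_1$ has the mean value $\tau_1$, so that $\int_\Omega sa_1\,dx\to1$.

Choose sets $E_\eta$, of measure tending to zero, outside which $|a_0-1|+|a_1|$ tends to zero uniformly. By (6-1) and the Cauchy–Schwarz inequality,

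$$\sqrt Y\ge\int_\Omega\sqrt{a_0^2+a_1^2}\,dx\ge\int_{\Omega\setminus E_\eta}|a_0|\,dx+\int_{E_\eta}|a_1|\,dx\ge2-o(1).$$

This proves the claim. ∎

**Remark 3.** Deleting the second row and column of $\tau_0$ and $\tau_1$ gives a plane problem. Both tensors are then invertible, and both $\tau_0^{-1}\tau_1$ and $\tau_1^{-1}\tau_0$ are skew. Lemma 8 holds in the plane with the same proof. Bounded compliance would now force $a_0\to1$ and $sa_0\to0$ in measure, which is impossible. Hence $J(\mathcal K_\eta)/J(\hat{\mathcal K}_\eta)\to\infty$, and Theorem 3 has no plane counterpart with any constant.

*Proof of Theorem 5(b).* Take unit vectors with $n_1\cdot n_2=1/\sqrt3$, and put

$$\tau_1=\frac{3n_1\otimes n_1-I}{\sqrt6},\qquad\tau_2=\frac{I+n_2\otimes n_2}{\sqrt6}.$$

These tensors are invertible and orthonormal. Let $P=\tau_1\otimes\tau_1+\tau_2\otimes\tau_2$ be the projection onto their span $V$. Take the loads $f_{\tau_1},f_{\tau_2}$ and $\Lambda=2$. Each tensor $\tau_j\otimes\tau_j+\delta\,\mathrm{Id}$ belongs to all three classes. Constant designs tending to $P$ thus give $J(\hat{\mathcal K}_G)\le2$.

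We first determine the set $\mathcal N$ of tensors in the closure of $\mathcal K_G$ whose range lies in $V$. Such a range is invariant under a conjugate of $G$. By Cases 2 and 3 of Section 4, an invariant line is spanned by a tensor with a multiple eigenvalue or by a pure shear.

If $\beta_1\beta_2\ne0$, the tensor $\beta_1n_1\otimes n_1+\beta_2n_2\otimes n_2$ has three distinct eigenvalues, because $n_1,n_2$ are neither parallel nor orthogonal. So the only elements of $V$ with a multiple eigenvalue are the multiples of $\tau_1$ and of $\tau_2$. The only traceless elements of $V$ are the multiples of $\tau_1$, so $V$ contains no nonzero pure shear.

It also follows that a rotation preserving $V$ preserves both axes $\mathbb Rn_1$ and $\mathbb Rn_2$, and so has order at most two. Since $G$ contains a rotation of order three or four, $V$ itself is not invariant. Therefore

$$\mathcal N=\{a_1\tau_1\otimes\tau_1+a_2\tau_2\otimes\tau_2\mid a_1,a_2\ge0,\ a_1a_2=0\}.\tag{6-2}$$

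Suppose that $J(\mathcal K_G)\le2$. Take a minimizing sequence of designs $A$, with stresses $\sigma_1,\sigma_2$ and sums of compliances $Y$. Since $\sigma_j$ has the mean value $\tau_j$,

$$\sum_{j=1}^2\int_\Omega|A^{-1/2}(\sigma_j-A\tau_j)|^2dx+\int_\Omega\operatorname{tr}\big(A(\mathrm{Id}-P)\big)\,dx=Y-4+\int_\Omega\operatorname{tr}A\,dx\le o(1).\tag{6-3}$$

All the terms on the left are nonnegative. By the Cauchy–Schwarz inequality, $\sigma_j-A\tau_j\to0$ in $L^1$.

By compactness and homogeneity, for each $\delta>0$ there is a number $M$ such that

$$\operatorname{dist}(A,\mathcal N)\le\delta\operatorname{tr}A+M\operatorname{tr}\big(A(\mathrm{Id}-P)\big)\quad\text{for all }A\in\mathcal K_G .$$

Hence (6-3) also gives $\operatorname{dist}(A,\mathcal N)\to0$ in $L^1$. Choosing nearest points in (6-2), we obtain

$$\sigma_j-\tau_j=(a_j-1)\tau_j+r_j,\qquad a_1a_2=0,\qquad\|r_j\|_{L^1}\to0 .$$

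Lemma 8 with $\omega=0$ shows that both $a_1$ and $a_2$ tend to $1$ in measure. This contradicts $a_1a_2=0$. ∎

## 7. Final remarks

For the trace cost, the multiple load problem with orthotropic or monoclinic materials has been reduced to the convex problem (P$_m$). The decomposition (4-2) indicates the underlying microstructure: a nearly rank-one orthotropic matrix reinforced by at most $m-1$ families of thin orthotropic sheets. For the remaining symmetry classes, (P$_m$) determines the infimum up to the sharp factors in (2-5). In particular, imposing transverse isotropy increases the infimum by at most one third, while imposing cubic symmetry at most triples it.

For an arbitrary class, the convexified problem determines the infimum up to the factor $\min(m,3)$. This factor is optimal for $m\le2$. For $m\ge3$ we have shown only that the best universal factor lies between $2$ and $3$; the lower value follows from Theorem 5(a) by adding zero loads.

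All the results concern infima, and existence of optimal designs is not asserted. The sheets in Lemma 3(b) become stiffer as they become thinner, so the proofs do not cover a pointwise upper bound on the moduli. We have not computed the exact multiple load infimum for the tetragonal, trigonal, transversely isotropic and cubic classes.
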